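# The Sample Complexity of Optimal Decisions in Rehearsal Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In the AUF (Avoiding Undesired Future) problem, a decision-maker alters $k$ variables to maximize the probability that an outcome $\mathbf Y\in\mathbb R^d$ falls in a desired region. Du et al. (2025a) showed how to find the optimal alteration for an *estimated* linear Gaussian model when the region satisfies their CARE condition. We determine how much data a near-optimal decision for the *true* model requires. Our upper bounds cover every convex region, need no margin or curvature assumption, and do not depend on $d$. When the effects of the altered variables are known, but the mean and covariance of the outcome are not, the minimax regret from $n\ge k^{3/2}$ samples is $\Theta(k^{3/4}/n)$. When the effects are also unknown, it is $\Theta(\kappa\sqrt{kh}+kh)$, where $h$ is the largest leverage of a feasible alteration and $\kappa$ vanishes if the best outcome mean is reachable. One algorithm attains both rates. In contrast, exact optimization of the estimated model can incur constant regret at arbitrarily large sample sizes.

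## 1. Introduction

A model that predicts an undesired outcome leaves its user with a second task, which is to prevent that outcome. Zhou (2022) calls this the *AUF problem*. Consider a greenhouse whose controller sees a weather forecast $\mathbf X$ and may alter a few settings $\mathbf Z$. The outcome $\mathbf Y$ consists of thousands of readings, which should jointly stay in a region $\mathcal S$. The controller wants to maximize the *AUF probability* that $\mathbf Y\in\mathcal S$, and it may have fewer past records than readings.

*Rehearsal learning* (Qin et al., 2023; Du et al., 2024) fits a structural model and evaluates alterations in it. Du et al. (2025a) asked when and how the optimal alteration can be identified. For linear Gaussian models and canonical rectangles (the CARE condition), they gave a convex program and a projection-Newton method. As they point out, their guarantees concern the estimated parameters. What the decision-maker loses is the *regret*, the shortfall in AUF probability under the true parameters.

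The usual analysis bounds regret by the error in estimating probabilities. It cannot give a rate below $n^{-1/2}$, because that is the error in estimating a single probability. Faster rates normally require curvature at the optimum, and the AUF objective can be arbitrarily flat. We show that convexity of $\mathcal S$ is enough: two nearly optimal alterations must respond to parameter errors in nearly the same way, so most of the error cancels when they are compared.

*Table 1. Worst-case regret over convex regions and outcome dimensions, without context variables. The last row uses a cube of alterations and a standardized orthogonal design.*

| Setting | Rule | Regret |
|---|---|---|
| Known effects, $k=1$ | Optimize the fitted model | $\Omega(1)$ |
| Known effects, $n\ge k^{3/2}$ | Minimax (Alg. 1) | $\Theta(k^{3/4}/n)$ |
| Unknown effects, $n\gtrsim k^2$ | Minimax (Alg. 1) | $\Theta(\kappa k/\sqrt n+k^2/n)$ |

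The contributions are the following.

1. We prove a spectral stability theorem for nearly optimal alterations. It is the source of the exponent $3/4$.
2. We give a decision rule whose regret is independent of the outcome dimension, the covariance and the shape of the convex region.
3. We prove matching lower bounds, without logarithmic gaps.
4. We extend the guarantee to observational records with observed confounding.

## 2. Preliminaries and problem setup

We use the linear structural rehearsal model (SRM) of Qin et al. (2023) and Du et al. (2025a). Variables are generated in a known order of blocks, the bi-directional cliques. Each block is an affine function of earlier blocks plus an independent, nondegenerate Gaussian vector. The context blocks come first and the outcome blocks last. The operation $Rh(z)$ sets $k$ specified intermediate variables to $z$ and keeps the other equations. Given a context $x$, which includes a constant coordinate,
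$$\mathbf Y\sim\mathcal N(\mu(z),\Sigma),\qquad \mu(z)=Ax+Bz,\qquad \Sigma\succ0 .$$
We call $B$ the *effects*.

The feasible set $\mathcal Z\subset\mathbb R^k$ is compact and convex with nonempty interior. The region $\mathcal S\subset\mathbb R^d$ is closed and convex. With $\xi\sim\mathcal N(0,I_d)$, put
$$f_z(\xi)=\mathbb I\{\mu(z)+\Sigma^{1/2}\xi\in\mathcal S\},\qquad P(z)=\mathbb E f_z(\xi).$$
The AUF probability $P$ is log-concave (Prékopa, 1973). Fix a maximizer $z^\star$, and write $P^\star=P(z^\star)$, $f_\star=f_{z^\star}$ and $r(z)=P^\star-P(z)$. **We assume throughout that $P^\star\ge1/2$.** Define
$$\kappa=\big|\mathbb E[\xi f_\star(\xi)]\big|\le(2\pi)^{-1/2}.$$
This is the slope of the AUF probability at the optimum with respect to a free, standardized shift of the outcome mean. It is zero if, for example, $B$ has full row rank and $z^\star$ is interior.

We observe $n$ records $(x_i,z_i,Y_i)$. The matrices $A$ and $\Sigma$ are unknown, and the errors $\varepsilon_i=Y_i-Ax_i-Bz_i$ are i.i.d. $\mathcal N(0,\Sigma)$. There are two settings.

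- **(K) Known effects.** $B$ is known and the errors are independent of the $x_i$. This independence holds in every SRM above. We regress $Y_i-Bz_i$ on $x_i$ and put $w(z)=x$.
- **(U) Unknown effects.** $B$ is unknown and the errors are independent of the $(x_i,z_i)$. We regress $Y_i$ on $(x_i,z_i)$ and put $w(z)=(x,z)$. Sec. 3.4 removes this independence assumption.

We condition on the design matrix $W\in\mathbb R^{n\times p}$, of rank $p<n$, and set
$$m=n-p,\qquad a(z)=(W^\top W)^{-1/2}w(z),\qquad h=\max\Big\{\frac1m,\ \max_{z\in\mathcal Z}|a(z)|^2\Big\}.$$
The number $|a(z)|^2$ is the usual leverage. In setting (K) without context variables, $h=1/(n-1)$.

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_q$ for an $L^q$ norm. The constants $c,C$ and those hidden in $\lesssim$ are absolute.

## 3. Our approach

We first construct an unbiased estimate of $P$. We then show that its errors cancel between good alterations, and turn this into a decision rule. All proofs are in Appx. B.

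### 3.1. Exact rehearsals from data

The *plug-in rule* maximizes the AUF probability computed from the least-squares mean and the residual covariance. It can fail even when the optimization is exact.

**Proposition 3.1.** *For every sufficiently large $n$, there is an instance of (K) with $k=1$ and no context variables on which the plug-in rule has regret above $0.1$ with probability at least $0.9$.*

Let $\hat\mu(z)$ be the least-squares estimate of $\mu(z)$. Multiply the $d\times n$ response matrix by an orthonormal basis of $\ker W^\top$ to obtain a residual matrix $R\in\mathbb R^{d\times m}$. Then
$$\hat\mu(z)=\mu(z)+\Sigma^{1/2}G_1a(z),\qquad R=\Sigma^{1/2}G_2,$$
where $G_1,G_2$ are independent standard Gaussian matrices.

**Definition 3.2 (Exact rehearsal).** For $h\le1$ and $v$ uniform on the unit sphere of $\mathbb R^m$, let
$$\hat P(z)=\mathbb P_v\Big(\hat\mu(z)+\sqrt{1-|a(z)|^2}\,Rv\in\mathcal S\Big).$$

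For each fixed $v$, the simulated outcome has exactly the law $\mathcal N(\mu(z),\Sigma)$, even if $d>n$. This is the classical Rao–Blackwell construction for normal probabilities (Ghurye & Olkin, 1969). We need a dimension-free description of its error.

Write $\hat P(z)=\mathcal A_{a(z)}f_z$, where
$$\mathcal A_af=\mathbb E_v f\big(G_1a+\sqrt{1-|a|^2}\,G_2v\big).$$
Let $f^{(j)}$ be the $j$-th Hermite coefficient of $f$ (Appx. A). Put
$$\Gamma=G_2G_2^\top/m-I,\qquad Tf(w)=\mathbb Ef\big(w/\sqrt3+\sqrt{2/3}\,\xi\big).$$

**Lemma 3.3.** *Let $|a|^2\le h$, and let $q\le1/h$ be a positive even integer.*

1. *For any vector $y$ and matrix $\Delta$, $\|\langle y,G_1a\rangle\|_q\le\sqrt{qh}\,|y|$ and $\|\langle\Delta,\Gamma\rangle\|_q\lesssim\sqrt{q/m}\,|\Delta|$.*
2. *If $|f|\le1$, then*
$$\big\|\mathcal A_af-\mathbb Ef-\langle f^{(1)},G_1a\rangle-\langle f^{(2)},\Gamma\rangle\big\|_q\lesssim qh\,\|Tf\|_2+(qh)^{3/2}.$$
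3. *If $0\le f\le1$ and $0<\mathbb Ef<1$, then $\|\mathcal A_af\|_q\lesssim1/\log(1/\mathbb Ef)$.*

### 3.2. Stability of nearly optimal alterations

Put $\varphi_z=f_z-f_\star$. The next lemma takes the place of a margin assumption.

**Lemma 3.4.** *For every $z\in\mathcal Z$,*
$$\big\|\sqrt{Tf_z}-\sqrt{Tf_\star}\big\|_2^2\le r(z).$$
*In particular, $\|T\varphi_z\|_2\le2\sqrt{r(z)}$.*

In setting (K) without context variables, this lemma alone leads to regret $O(k/n)$. The sharp rate requires a further fact: the first two Hermite coefficients of $\varphi_z$ can be large in only a few directions.

**Theorem 3.5 (Spectral stability).** *There are positive semidefinite operators $K_1$ on $\mathbb R^d$ and $K_2$ on symmetric $d\times d$ matrices, independent of $z$, whose decreasingly ordered eigenvalues satisfy*
$$\lambda_i(K_1)\lesssim i^{-1/2},\qquad\lambda_i(K_2)\lesssim i^{-1/4},$$
*and such that for $j=1,2$, every $z\in\mathcal Z$ and every $\Delta$,*
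$$|\langle\varphi_z^{(j)},\Delta\rangle|\lesssim\sqrt{r(z)\langle\Delta,K_j\Delta\rangle}+r(z)^{2/3}|\Delta|.$$

The top $k$ eigenvalues sum to $O(\sqrt k)$ and $O(k^{3/4})$. These sums will be the costs of not knowing the mean and the covariance, respectively.

### 3.3. Threshold raising for the AUF problem

The estimate $\hat P$ might have spurious peaks of very small volume. We therefore raise a probability threshold until the volume of the surviving set collapses.

**Algorithm 1** Threshold raising

**Input:** the records, $x$, $\mathcal S$, $\mathcal Z$, and an accuracy $\epsilon$

1. Define $\mathcal Z_\tau=\{z\in\mathcal Z:\hat P(z)\ge\tau\}$, and set $\tau=1/4$.
2. **While** $\operatorname{vol}\mathcal Z_{\tau+0.4\epsilon}\ge120^{-k}\operatorname{vol}\mathcal Z_\tau>0$, increase $\tau$ by $0.4\epsilon$.

**Output:** a uniform point $\hat z$ of $\mathcal Z_\tau$, or any point of $\mathcal Z$ if $\mathcal Z_\tau$ has volume zero

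**Theorem 3.6.** *Let*
$$\epsilon_0=\begin{cases}k^{3/4}/m+\sqrt k\,h+(kh)^{3/2}&\text{in setting (K)},\\[2pt] \kappa\sqrt{kh}+kh&\text{in setting (U)}.\end{cases}$$
*For each $\delta\in(0,1)$ there is a constant $C_\delta$, depending only on $\delta$, such that whenever $C_\delta\epsilon_0\le\epsilon\le1/10$, Alg. 1 satisfies $r(\hat z)\le\epsilon$ with probability at least $1-\delta$.*

### 3.4. AUF scenarios with confounded records

In observational data, an unaltered intermediate variable may influence both $z_i$ and $Y_i$. Such data can be converted to setting (U).

Let $U\in\mathbb R^{p_0}$ contain the constant $1$ and all variables up to and including the last block with an altered variable. Let $J=\mathbb E[UU^\top]$ under observation, and $J_z=\mathbb E[UU^\top\mid x,Rh(z)]$.

**Proposition 3.7.** *Fix alterations $z_1,\dots,z_N$ with $N\ge p_0$ and $\sum_iJ_{z_i}\preceq cnJ$. There is a transformation of $n$ observational records, using no model parameters, whose output is within total variation $Ce^{-cN}$ of independent outcomes $Y_i\sim\mathcal N(\mu(z_i),\Sigma)$, $i\le N$.*

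For a box $\mathcal Z$, let the $z_i$ cycle through the at most $2k$ vertices of a Hadamard design, and regress on $(1,z_i)$. This gives $h=(k+1)/N$ once $N\ge2k+2$. If the average of $J_z$ over these vertices is at most $\Lambda J$, we may take $N\asymp n/\Lambda$. For $n\ge C_\delta\Lambda p_0$, Thm. 3.6 then gives regret
$$O_\delta\big(\kappa k\sqrt{\Lambda/n}+k^2\Lambda/n\big).$$

## 4. Matching lower bounds

**Theorem 4.1.** *Let $\mathcal Z=[-1,1]^k$, with no context variables.*

1. *For all $k$ and $n\ge2$, there is a finite family of instances of (K), with common $\mathcal S$ and $B$, such that every decision rule has regret at least $c\min\{1,k^{3/4}/n\}$ with probability at least $1/4$ on some member.*
2. *Let $n\ge k+2$, $h\in[2/m,1/k]$ and $\kappa_0\in[0,1/2]$. There are a design with leverage parameter $h$ and a finite family of instances of (U), with $d=1$, $\mathcal S=[-2,2]$ and $\kappa\le\kappa_0$, for which the same conclusion holds with regret $c(\kappa_0\sqrt{kh}+kh)$.*

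**Corollary 4.2.** *At confidence $0.9$, the minimax sample complexity of (K) without context variables is*
$$\Theta(k^{3/4}/\epsilon)\qquad\text{for all }\epsilon\le ck^{-3/4}.$$
*In the range of Thm. 4.1(2), the minimax regret of (U), over designs with parameter $h$ and instances with $\kappa\le\kappa_0$, is $\Theta(\kappa_0\sqrt{kh}+kh)$.*

The second lower bound uses a scalar outcome and an interval, which satisfy CARE. With unknown effects, arbitrary convex regions in any dimension therefore need no more data in the worst case than the simplest CARE problem.

## 5. Discussion

These results concern sample size. In setting (K) with $m\ge d+2$, the vector $Rv$ has density proportional to $(1-y^\top(RR^\top)^{-1}y)^{(m-d-2)/2}$ on an ellipsoid. Hence $\hat P$ is log-concave, and Alg. 1 only measures and samples convex sets. In other regimes these sets need not be convex, and we make no running-time claim.

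For $n<k^{3/2}$ in (K), a gap remains between the lower bound $k^{3/4}/n$ and the upper bound $(k/n)^{3/2}$, both capped at a constant. We also do not prove that the context term $\sqrt k\,h$ is necessary. The proofs rely on Gaussian noise, and the constants have not been optimized.

## 6. Related work

**Rehearsal learning.** Qin et al. (2023) and Du et al. (2024) seek alterations that meet a prescribed probability threshold. Du et al. (2025a) maximize the fitted probability. The closest regret guarantee known to us is the $O(n^{-1/2})$ bound of Du et al. (2025b) for a long-term formulation. Du et al. (2026) give finite-sample error bounds for a smoothed nonparametric objective, in a broader model than ours.

**Decisions from data.** Setting (K) is the probability maximization problem of stochastic programming, with an unknown Gaussian law. General sample-average guarantees need order $\epsilon^{-2}$ samples (Luedtke & Ahmed, 2008). Even for an interval, maximizing the empirical frequency has cube-root location error (Chernoff, 1964), and hence regret of order $n^{-2/3}$. Faster rates for estimated models are known under margin conditions (Hu et al., 2022) and in regular fixed-dimensional asymptotics (Elmachtoub et al., 2023). Koltchinskii & Zhilova (2021) reduce the bias of smooth functionals of normal parameters. Feldman et al. (2026) estimate data-dependent Gaussian probabilities with mean squared error $O(d^{3/4}/n)$ when the covariance is known. Both works concern estimating a value, and their bounds depend on $d$.

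**Gaussian geometry.** Lemma 3.4 is related to displacement convexity (McCann, 1997) and to stability of the Prékopa–Leindler inequality (Figalli et al., 2025). Perturbing that inequality to obtain differential inequalities follows Bobkov & Ledoux (2000). Lemma 3.3 is in the spirit of the bounds on subsphere averages of Klartag & Regev (2011). Prop. 3.7 applies the comparison of linear normal experiments (Hansen & Torgersen, 1974) block by block. To our knowledge, Thm. 3.5 and the minimax rates are new.

## 7. Conclusion

In linear Gaussian rehearsal learning with a convex desired region, the data needed for a near-optimal decision does not grow with the outcome dimension. With known effects, the sample complexity is $\Theta(k^{3/4}/\epsilon)$ for small $\epsilon$. With unknown effects, the only term of order $n^{-1/2}$ is proportional to $\kappa$.

## A. Definitions and standard facts

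Let $\gamma$ be the standard Gaussian measure. The Hermite tensors are defined by
$$e^{\langle t,\xi\rangle-|t|^2/2}=\sum_j\langle t^{\otimes j},H_j(\xi)\rangle/j!.$$
Put $f^{(j)}=\mathbb E[fH_j]/j!$. Then $f=\sum_j\langle f^{(j)},H_j\rangle$ and $\|f\|_2^2=\sum_jj!\,|f^{(j)}|^2$. The operator $T_\rho f(w)=\mathbb Ef(\rho w+\sqrt{1-\rho^2}\,\xi)$ multiplies $f^{(j)}$ by $\rho^j$, and $T=T_{1/\sqrt3}$.

We use the following published results.

- **(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973).
- **(F2)** If a probability measure $\nu$ has a positive log-concave density with respect to $\gamma$, then $\mathrm{KL}(\nu'\|\nu)\le\frac12\mathbb E_{\nu'}|\nabla\log(d\nu'/d\nu)|^2$ (Bakry & Émery, 1985).
- **(F3)** A Gaussian polynomial $\psi$ of degree at most $j$ satisfies $\|\psi\|_q\le(q-1)^{j/2}\|\psi\|_2$ for $q\ge2$ (Janson, 1997, Ch. 5).
- **(F4)** If $\xi_1,\dots,\xi_q$ are jointly Gaussian, each standard, with joint covariance at most $tI$, then $\mathbb E\prod_i|\psi(\xi_i)|\le\|\psi\|_t^q$ (Chen et al., 2015, Thm. 1).
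- **(F5)** Suppose an $N\times N'$ matrix, $N\ge N'$, has independent isotropic rows, or independent isotropic columns of norm $\sqrt N$, with sub-Gaussian norms $O(1)$. With probability at least $1-2e^{-ct^2}$, its singular values lie within $C\sqrt{N'}+t$ of $\sqrt N$ (Vershynin, 2012, Thms. 5.39 and 5.58).

## B. Proofs

### B.1. Proof of Proposition 3.1

Let $\mathcal Z=[0,1]$ and $m=n-1$. Let $\mathbf Y=(y,y',y'')\in\mathbb R^{\ell+2}$ have identity covariance and mean $(0,z,\ell z)$. Take the convex region
$$\mathcal S=\{|y|^2\le\ell+y''\sqrt{2/m},\ \ y'\le1\}.$$
We have $P(z)\le\Phi(1-z)$, with equality in the limit $\ell\to\infty$ for each $z>0$. Thus $P^\star\to\Phi(1)$.

A draw from the fitted model is $\hat\mu(z)+Rg/\sqrt m$, with $g\sim\mathcal N(0,I_m)$. For this draw, as $\ell\to\infty$,
$$|y|^2/\ell\to1/n+|g|^2/m,\qquad y''/\ell\to z.$$
Now let $n\to\infty$. The variables $(|g|^2-m)/\sqrt{2m}$ and $y'-z$ converge conditionally to independent standard normals. The fitted probability is a bivariate distribution function evaluated at $(z,1-z)$. It therefore converges uniformly in $z$, in probability, to $\Phi(z)\Phi(1-z)$.

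This limit has its unique maximum at $1/2$. Taking $n$ large and then $\ell$ large gives regret at least $\Phi(1)-\Phi(1/2)-o(1)>0.1$ with probability tending to one. $\square$

### B.2. Proof of Lemma 3.3

Take independent copies $v_1,\dots,v_q$ of $v$, and set $\xi_i=G_1a+\sqrt{1-|a|^2}\,G_2v_i$. Then
$$\mathbb E(\mathcal A_a\psi)^q=\mathbb E\prod_i\psi(\xi_i).$$
Given the $v_i$, the $\xi_i$ are standard Gaussian vectors with joint covariance $\Omega\otimes I_d$, where
$$\Omega_{ij}=|a|^2+(1-|a|^2)\langle v_i,v_j\rangle.$$
Put $\eta=\|\Omega-I\|_{\rm op}$. Since $q\le1/h\le m$, (F5) gives
$$\|\eta\|_{3q}\le q|a|^2+C\sqrt{q/m}\lesssim\sqrt{qh}.\tag{1}$$

*Part 3.* By (F4) and $e^{-t}\le1/t$,
$$\mathbb E(\mathcal A_af)^q\le\mathbb E\big[(\mathbb Ef)^{q/(1+\eta)}\big]\le\mathbb E\Big(\frac{1+\eta}{\log(1/\mathbb Ef)}\Big)^q.$$
Now apply (1).

*An auxiliary bound.* Let $1\le j\le6$. Suppose $\psi$ is orthogonal to all polynomials of degree below $j$, and $\|\psi\|_t\le t^3$ for all $t\ge2$. We bound $\mathbb E\prod_i\psi(\xi_i)$ conditionally on the $v_i$.

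If $\eta>1$, (F4) gives the bound $(8\eta^3)^q$. If $0<\eta\le1$, write $\Omega=(1-\eta)I+\eta\Omega'$. The matrix $\Omega'$ has unit diagonal and $0\preceq\Omega'\preceq2I$. Integrating out the independent part replaces $\psi$ by $T_{\sqrt\eta}\psi$. Then (F4) gives the bound $\|T_{\sqrt\eta}\psi\|_2^q\le(8\eta^{j/2})^q$, which also holds for $\eta=0$. By (1),
$$\|\mathcal A_a\psi\|_q\lesssim(qh)^{j/4},\qquad\|\mathcal A_0\psi\|_q\lesssim(q/m)^{j/4}.\tag{2}$$

*Part 1.* Let $\Gamma_l=\mathbb E_vH_l(G_2v)$. Then $\Gamma_l=0$ for odd $l$, and $\Gamma_2=\Gamma$. By (2) and (F3), every tensor $F$ of order $l\in\{2,4\}$ satisfies
$$\|\langle F,\Gamma_l\rangle\|_q\lesssim(q/m)^{l/4}|F|.\tag{3}$$
This gives the second inequality. The first is a Gaussian moment bound.

*Part 2.* By (F3), the part of $f$ of degree at least six has $L^t$ norm at most $1+t^{5/2}$. By (2), its contribution is $O((qh)^{3/2})$.

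For $j\le5$, write $G_1a=|a|g$ with $g$ standard Gaussian, and put $s=\sqrt{1-|a|^2}$. The Hermite addition formula gives
$$\mathcal A_a\langle f^{(j)},H_j\rangle=\sum_{i+l=j}\binom ji|a|^is^l\,\langle f^{(j)},H_i(g)\otimes\Gamma_l\rangle.$$
Apply (F3) in $g$, conditionally on $G_2$. Then apply (3) to each coordinate of the contraction of $f^{(j)}$ with $\Gamma_l$, and sum the squares by the triangle inequality in $L^{q/2}$. This bounds the $L^q$ norm of the $(i,l)$ term by
$$C(qh)^{i/2+l/4}|f^{(j)}|.$$
The terms $(0,0)$, $(1,0)$ and $(0,2)$ are those subtracted in the statement, apart from $-|a|^2\langle f^{(2)},\Gamma\rangle$, whose norm is $O(h|f^{(2)}|)$. Every other nonzero term has $i/2+l/4\ge1$. Finally, $|f^{(j)}|\lesssim\|Tf\|_2$ for $j\le5$. $\square$

### B.3. Proof of Lemma 3.4

Let $F_t=Tf_{(1-t)z^\star+tz}$ for $t\in[0,1]$. By (F1), $F_t(w)$ is jointly log-concave in $(t,w)$. By optimality, $\mathbb EF_t\le P^\star$.

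Each $F_t$ equals $e^{-|w|^2/4}$ times a Laplace transform, which is log-convex. Hence
$$0\preceq-\nabla^2\log F_t\preceq I/2.$$
Put $U=\log(F_0/F_1)$. Its Hessian is bounded, so the expectations below are finite. For every vector $y$,
$$\begin{aligned}F_t(w)&\ge F_0(w-ty)^{1-t}F_1(w+(1-t)y)^t\\&\ge F_0(w)\exp\big\{-tU(w)-t(1-t)\big(\langle\nabla U(w),y\rangle+|y|^2/4\big)\big\}.\end{aligned}$$
Choose $y=-2\nabla U(w)$, and let $\nu_i$ be the probability measure proportional to $F_i\gamma$. Integration gives
$$\mathbb E_{\nu_0}\exp\{-tU+t(1-t)|\nabla U|^2\}\le1.$$
Apply Jensen's inequality, divide by $t$, and let $t\downarrow0$. We obtain $\mathbb E_{\nu_0}|\nabla U|^2\le\mathbb E_{\nu_0}U$. By (F2),
$$\mathbb E_{\nu_0}U-\log\frac{P^\star}{P(z)}=\mathrm{KL}(\nu_0\|\nu_1)\le\tfrac12\mathbb E_{\nu_0}U.$$
Thus $\mathbb E_{\nu_0}U\le2\log(P^\star/P(z))$, and Jensen's inequality gives
$$\mathbb E\sqrt{F_0F_1}=P^\star\,\mathbb E_{\nu_0}e^{-U/2}\ge P(z).\tag{4}$$
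Therefore $\|\sqrt{F_1}-\sqrt{F_0}\|_2^2\le P^\star+P(z)-2P(z)=r(z)$. The second assertion follows from $F_0,F_1\le1$. $\square$

### B.4. Proof of Theorem 3.5

Keep the notation of B.3. Put $\alpha=\sqrt{F_0}$, $\beta=\sqrt{F_1}$, $\omega=\beta-\alpha$ and $r=r(z)$. Then $|\omega|\le1$ and $\|\omega\|_2^2\le r$. If $r=0$, then $\varphi_z=0$ almost everywhere, so assume $r>0$.

*Step 1: derivative bounds.* For a unit vector $u$,
$$\partial_u^jTf(w)=2^{-j/2}\,\mathbb E\big[f(w/\sqrt3+\sqrt{2/3}\,\xi)\langle u^{\otimes j},H_j(\xi)\rangle\big].$$
Hölder's inequality gives $|\partial_u^jF_i|\lesssim F_i^{5/6}$ for $j\le3$. By the chain rule, the directional derivatives of $\alpha$ and $\beta$ up to order three are bounded by an absolute constant. Bessel's inequality also gives the Frobenius bound $|\nabla^2F_0|\le1$.

Define
$$M=\nabla\alpha\nabla\alpha^\top+\big(\nabla\alpha\nabla\alpha^\top-\alpha\nabla^2\alpha\big)=3\nabla\alpha\nabla\alpha^\top-\tfrac12\nabla^2F_0.$$
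Both summands in the first expression are positive semidefinite, because $\alpha$ is log-concave. The second expression shows that $|M(w)|\le C$. For a vector field $y$, put $\mathcal Q(y)=\mathbb E[y^\top My]$. This form does not depend on $z$.

*Step 2: affine perturbations.* Let $y(w)=y_0+Lw$ with $|y_0|^2+|L|^2=1$. Write $D=\langle y,\nabla\rangle$. Its adjoint in $L^2(\gamma)$ is
$$D^*=\chi-D,\qquad\chi=\langle y,w\rangle-\operatorname{tr}L.$$
By (F3), the functions $|y|$, $\chi$ and $D\chi=|y|^2+w^\top Ly$ have $L^t$ norms $O(1)$ for each fixed $t$.

Joint log-concavity gives $F_{1/2}(w)\ge\alpha(w-ty)\beta(w+ty)$ for every real $t$. Expand in $t$, integrate, and use (4) and $\mathbb EF_{1/2}\le P^\star$. This yields
$$tI_1+t^2I_2\le r+C|t|^3,\tag{5}$$
where $I_1=\mathbb E[\alpha D\omega-\omega D\alpha]$ and
$$I_2=\mathbb E\big[\alpha\,y^\top\nabla^2\alpha\,y-(D\alpha)^2\big]+\tfrac12\mathbb E\big[\omega\,y^\top\nabla^2\alpha\,y-2D\alpha\,D\omega+\alpha\,y^\top\nabla^2\omega\,y\big].$$
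The first expectation is at least $-\mathcal Q(y)$.

For the second, let $D'=\langle Ly,\nabla\rangle$, so that $y^\top\nabla^2\omega\,y=D^2\omega-D'\omega$. Integration by parts turns this expectation into the inner product of $\omega$ with
$$y^\top\nabla^2\alpha\,y-2D^*D\alpha+(D^*)^2\alpha-(D')^*\alpha.$$
Here $(D^*)^2\alpha=(\chi^2-D\chi)\alpha-2\chi D\alpha+D^2\alpha$, and $Ly$ is again an affine field with $\mathbb E|Ly|^2\le1$. By Step 1, the displayed function has $L^2$ norm $O(1)$. Hence $I_2\ge-\mathcal Q(y)-C\sqrt r$.

Use (5) with both signs of $t$ and $|t|=\min\{\sqrt{r/\mathcal Q(y)},\,r^{1/3}\}$. We get
$$|I_1|\lesssim\sqrt{r\mathcal Q(y)}+r^{2/3}.$$
Since $T\varphi_z=2\alpha\omega+\omega^2$,
$$\mathbb E[DT\varphi_z]=2I_1+4\mathbb E[\omega D\alpha]+\mathbb E[\chi\omega^2].$$
Cauchy–Schwarz gives $|\mathbb E[\omega D\alpha]|\le\sqrt{r\mathcal Q(y)}$. Hölder's inequality and $|\omega|\le1$ give $|\mathbb E[\chi\omega^2]|\le\|\chi\|_3\|\omega\|_3^2\lesssim r^{2/3}$. Evaluating $\mathbb E[DT\varphi_z]=\mathbb E[\chi T\varphi_z]$ in the Hermite basis, we conclude that
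$$\Big|\tfrac1{\sqrt3}\langle\varphi_z^{(1)},y_0\rangle+\tfrac23\langle\varphi_z^{(2)},L\rangle\Big|\lesssim\sqrt{r\mathcal Q(y)}+r^{2/3}\big(|y_0|^2+|L|^2\big)^{1/2}.\tag{6}$$
By homogeneity, (6) holds for every affine field.

*Step 3: the operators.* Take $K_1=\mathbb EM$. Its Frobenius norm is $O(1)$, so its eigenvalues satisfy $\lambda_i\lesssim i^{-1/2}$. Inequality (6) with $L=0$ proves the case $j=1$.

Work in an eigenbasis of $K_1$. For symmetric $\Delta$, let $L=L(\Delta)$ be the lower triangular matrix with symmetric part $\Delta$. Then $|L|\le\sqrt2\,|\Delta|$ and $\langle\varphi_z^{(2)},L\rangle=\langle\varphi_z^{(2)},\Delta\rangle$. Define $K_2$ by $\langle\Delta,K_2\Delta\rangle=\mathcal Q(Lw)$. Inequality (6) with $y_0=0$ gives the required estimate.

It remains to bound the eigenvalues of $K_2$. We have
$$\mathcal Q(Lw)=\sum_{i\ge j}\lambda_iL_{ij}^2+\langle L,\mathcal NL\rangle,\qquad\mathcal N_{ij,i'j'}=\mathbb E\big[M_{ii'}(w)(w_jw_{j'}-\delta_{jj'})\big].$$
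By Bessel's inequality, the symmetric operator $\mathcal N$ has $|\mathcal N|^2\le2\mathbb E|M|^2\le C$.

Fix an integer $t\ge1$. Require $\Delta_{ij}=0$ for $i,j\le\sqrt t$, and require $L(\Delta)$ to be orthogonal to the $t$ eigenvectors of $\mathcal N$ with largest absolute eigenvalues. These are at most $2t$ linear conditions. Under them, the first term is $O(t^{-1/4}|\Delta|^2)$ and the second is $O(t^{-1/2}|\Delta|^2)$. The min–max principle gives $\lambda_{2t+1}(K_2)\lesssim t^{-1/4}$. The same expression shows that $\lambda_1(K_2)\le C$. $\square$

### B.5. Proof of Theorem 3.6

Put $\zeta=\epsilon/10\le0.01$. Assume $\zeta\ge C_0\epsilon_0$, with $C_0$ sufficiently large in terms of $\delta$. In both settings, $h\le\epsilon_0$ and $kh\le\epsilon_0^{2/3}$. Abbreviate $r=r(z)$.

*Step 1: decomposing the error.* We claim that
$$\hat P(z)-\hat P(z^\star)+r=U(z)+V(z),\qquad|U(z)|\le r/20+\Xi,\tag{7}$$
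where $\Xi$ does not depend on $z$ and $\mathbb P(\Xi>\zeta/2)\le\delta/4$. Moreover, for even $q=ku\le1/h$ with $u\ge1$,
$$\|V(z)\|_q\lesssim\sqrt{ru\epsilon_0}+r^{2/3}u^{1/2}\epsilon_0^{1/3}+r^{1/2}u\epsilon_0^{2/3}+u^{3/2}\epsilon_0.\tag{8}$$

In setting (U), take
$$U(z)=\langle f_\star^{(1)},G_1(a(z)-a(z^\star))\rangle,\qquad\Xi=\sup_z|U(z)|.$$
The vectors $a(z)-a(z^\star)$ lie in a fixed $k$-dimensional subspace and have norm at most $2\sqrt h$. Thus $\mathbb E\Xi\le2\kappa\sqrt{kh}$. Apply Lemma 3.3(2) to $f_z$ and $f_\star$. It shows that $V(z)$ equals $\langle\varphi_z^{(1)},G_1a(z)\rangle+\langle\varphi_z^{(2)},\Gamma\rangle$ plus a remainder of $L^q$ norm $O(qh)$. Lemmas 3.3(1) and 3.4 give $\|V(z)\|_q\lesssim\sqrt{rqh}+qh$, which implies (8).

In setting (K), the vector $a$ is constant, so we apply Lemma 3.3(2) directly to $\varphi_z$. Put $X_1=G_1a$ and $X_2=\Gamma$. Let $\Pi_j$ project onto the top $k$ eigenvectors of $K_j$, or onto the whole space if its dimension is smaller. Take
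$$U(z)=\sum_{j=1}^2\langle\varphi_z^{(j)},\Pi_jX_j\rangle.$$
Thm. 3.5 and Young's inequality give (7) with
$$\Xi=C\sum_{j=1}^2\big(|K_j^{1/2}\Pi_jX_j|^2+|\Pi_jX_j|^3\big).$$
The eigenvalue bounds imply
$$\mathbb E\sum_j|K_j^{1/2}\Pi_jX_j|^2\lesssim\sqrt k\,h+k^{3/4}/m.$$
Also $\mathbb E|\Pi_jX_j|^2\lesssim kh$, so Markov's inequality controls $\Xi$. Thm. 3.5 further gives
$$|(I-\Pi_j)\varphi_z^{(j)}|\lesssim\sqrt r\,k^{-1/(4j)}+r^{2/3}.$$
Consequently, by Lemmas 3.3 and 3.4,
$$\|V(z)\|_q\lesssim\sqrt{ru(\sqrt k\,h+k^{3/4}/m)}+r^{2/3}\sqrt{qh}+\sqrt r\,qh+(qh)^{3/2}.$$
This again implies (8).

Choose an even $q=ku$ with $u\in[c_1/2,c_1]\cdot((r+\zeta)/\epsilon_0)^{2/3}$, where $c_1$ is a small absolute constant. For large $C_0$ this is possible, with $u\ge1$ and $qh\le1$. Then (8) is at most $(r+\zeta)/60$, and Markov's inequality gives
$$\mathbb P\big(|V(z)|>(r+\zeta)/20\big)\le\exp\big\{-ck((r+\zeta)/\epsilon_0)^{2/3}\big\}.\tag{9}$$

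*Step 2: the exceptional set has small volume.* Let $\mathcal V(t)=\operatorname{vol}\{z\in\mathcal Z:r(z)\le t\}$, which is positive for $t>0$. Put $g=\log(P^\star/P)$. This function is convex and vanishes at $z^\star$. It satisfies $r\le g$ everywhere and $g\le8r$ wherever $P\ge1/8$. Contracting toward $z^\star$ gives
$$\operatorname{vol}\{g\le t\}\le(t/t')^k\,\mathcal V(t')\qquad(0<t'\le t).\tag{10}$$
Define
$$\mathcal E=\{z:|V(z)|>(r+\zeta)/20\}\cap\{z:P(z)\ge1/8\text{ or }\hat P(z)\ge1/4\}.$$

Divide $\{P\ge1/8\}$ into shells $2^j\zeta\le r+\zeta<2^{j+1}\zeta$, for $j\ge0$. By (9) and (10), their contribution to $\mathbb E\operatorname{vol}\mathcal E/\mathcal V(\zeta)$ is at most
$$\Big(\sum_{j\ge0}2^{j+4}e^{-c(2^jC_0)^{2/3}}\Big)^k.$$

On $\{P<1/8\}$ we have $r\ge3/8$ and $\log(1/P)\ge g>1$. Divide this set into shells $2^j\le g<2^{j+1}$. Lemma 3.3(3) with $q=4k$ gives $\mathbb P(\hat P(z)\ge1/4)\le(C2^{-j})^{4k}$. Bound $\mathbb P(z\in\mathcal E)$ by the geometric mean of this bound and (9). By (10), these shells contribute at most
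$$\Big(\sum_{j\ge0}C2^{-j}\zeta^{-1}e^{-c(C_0/\zeta)^{2/3}}\Big)^k.$$

Both inner sums tend to zero as $C_0\to\infty$, uniformly in $\zeta$. Lemma 3.3 also gives $\|\hat P(z^\star)-P^\star\|_2\lesssim\sqrt h$. Thus, with probability at least $1-3\delta/4$,
$$\Xi\le\zeta/2,\qquad|\hat P(z^\star)-P^\star|\le0.01,\qquad\operatorname{vol}\mathcal E\le\tfrac\delta8\,120^{-3k}\,\mathcal V(\zeta).$$
We work on this event.

*Step 3: the stopping rule.* For $\tau\ge1/4$, put $s=\hat P(z^\star)-\tau$. Then
$$(s+\zeta)/0.9\le(P^\star-0.23)/0.9\le P^\star-1/8.$$
Whenever $|V(z)|\le(r+\zeta)/20$, the error in (7) has absolute value at most $r/10+\zeta$. It follows that
$$\Big\{r\le\frac{s-\zeta}{1.1}\Big\}\setminus\mathcal E\ \subseteq\ \mathcal Z_\tau\ \subseteq\ \Big\{r\le\frac{s+\zeta}{0.9}\Big\}\cup\mathcal E.\tag{11}$$

Initially $s\ge0.24\ge8\zeta$, and each iteration lowers $s$ by $4\zeta$. Suppose $s\ge8\zeta$. The sublevel set on the right of (11) lies in $\{g\le10s\}$, and $(s-5\zeta)/1.1\ge s/3\ge\zeta$. By (10) and (11),
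$$\operatorname{vol}\mathcal Z_\tau\le2\cdot30^k\,\mathcal V(s/3),\qquad\operatorname{vol}\mathcal Z_{\tau+4\zeta}\ge\tfrac12\mathcal V(s/3).$$
The loop therefore continues. It reaches a threshold with $4\zeta\le s<8\zeta$ and $\operatorname{vol}\mathcal Z_\tau\ge\mathcal V(\zeta)/2$.

Three further iterations would give $s+\zeta<0$, and hence $\mathcal Z_\tau\subseteq\mathcal E$, while leaving volume at least $120^{-3k}\mathcal V(\zeta)/2$. This is impossible. The final set thus has volume at least $120^{-2k}\mathcal V(\zeta)/2$, and $\hat z$ lies in $\mathcal E$ with probability at most $\delta/4$. Otherwise, (11) gives $r(\hat z)\le9\zeta/0.9=\epsilon$. $\square$

### B.6. Proof of Proposition 3.7

Both under observation and under alteration, $\mathbf Y$ is the same affine function of $U$ plus independent Gaussian noise with the same law. We may therefore treat $\mathbf Y$ as one final block after $U$.

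We build $N$ synthetic records block by block, starting with context $x$. For the current block, let $W$ and $\widetilde W$ be the real and synthetic matrices of its predecessors, including the constant. Suppose that
$$\widetilde W^\top\widetilde W\preceq W^\top W.\tag{12}$$
Put $H=W(W^\top W)^{-1}\widetilde W^\top$, so that $H^\top H\preceq I_N$. The constant coordinate of the hypothesis gives $p_0\le N\le cn$. We can thus choose an $n\times N$ matrix $O_0$ with orthonormal columns in $\ker W^\top$. Set
$$O=H+O_0(I-H^\top H)^{1/2}.$$
Then $O^\top O=I$ and $O^\top W=\widetilde W$.

The real values of the block have the form $W\Theta+E$. Multiplying by $O^\top$ gives $\widetilde W\Theta+O^\top E$. The matrix $O$ depends only on earlier blocks. Given those blocks, the rows of $O^\top E$ are independent copies of the current block's noise. Use these values as the synthetic block, overwriting its altered coordinates as the $z_i$ prescribe. Abort if (12) fails.

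Consider an ideal process that, instead of aborting, continues with the true parameters and fresh noise. Its output has exactly the required law. It suffices to bound the probability that (12) fails for the full matrices of $U$-values in this process, since the earlier conditions concern principal submatrices.

By (F5), $W^\top W\succeq nJ/2$ except with probability $2e^{-cn}$. The ideal synthetic rows are independent Gaussians with a common covariance. Separating their means and applying (F5) gives $\widetilde W^\top\widetilde W\preceq C\sum_iJ_{z_i}$ except with probability $2e^{-cN}$. These two inequalities imply (12) when the constant in the hypothesis is small enough. $\square$

### B.7. Proof of Theorem 4.1

Let $F(t)=\Phi(2-t)-\Phi(-2-t)$. This function is even and decreasing on $[0,\infty)$. On $[0,1]$ it satisfies $F>1/2$ and $0.1\le-F''\le0.5$.

**Part 1.** First take $\mathcal S=[-2,2]$ and $\mathbf Y\sim\mathcal N(\mu+z_1,1)$, where $z_1$ is the first coordinate of $z$ and $\mu=\pm1/(10\sqrt n)$. By Pinsker's inequality, the two data laws have total variation distance at most $0.1$. Under one of them, $\mu\hat z_1\ge0$ with probability at least $0.45$. The regret is then at least $0.05\mu^2$. This proves the claim for bounded $k$.

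For large $k$, let $\ell$ be the largest integer with $\binom\ell2\le k$. Let $N(z)$ be the symmetric $\ell\times\ell$ matrix with unit diagonal whose upper entries are the first $\binom\ell2$ coordinates of $z$. Define
$$\mathcal S=\Big\{(y,y_0,z'):\ \tfrac12I\preceq N(z')\preceq2I,\ \ y^\top N(z')^{-1}y+\sqrt\ell\,y_0\le\ell+2\sqrt\ell\Big\}.$$
This region is convex because $y^\top N^{-1}y$ is jointly convex in $(y,N)$. The outcome has independent components
$$y\sim\mathcal N(0,M^2),\qquad y_0\sim\mathcal N(0,1),\qquad z'\sim\mathcal N(z,\sigma^2I).$$
Only $M$ is unknown.

At least half of the symmetric sign matrices with zero diagonal have operator norm at most $C\sqrt\ell$. Greedy packing among them gives $e^{c\ell^2}$ matrices $\Delta$ at pairwise Frobenius distance at least $\ell/2$. For a small absolute constant $c_2$, put
$$M=I+\theta\Delta,\qquad\theta^2=c_2\min\{1/n,\ell^{-3/2}\},\qquad\rho=\theta\ell/10.$$
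Then $\|M-I\|_{\rm op}\le1/4$, $|M-I|\le10\rho$ and $\rho^2\le c_2\sqrt\ell$.

First let $\sigma=0$. Write $P_0(N)$ for the success probability when $N(z)=N$. If $\frac12I\preceq N\preceq2I$, then with $g\sim\mathcal N(0,I_\ell)$,
$$P_0(N)=\mathbb E\,\Phi\Big(2-\frac{|g|^2-\ell+g^\top Hg}{\sqrt\ell}\Big),\qquad H=MN^{-1}M-I.$$
Otherwise $P_0(N)=0$. The variable $g^\top Mg+\sqrt\ell\,y_0$ has mean $\ell$ and variance below $4\ell$, so Cantelli's inequality gives $P_0(M)>1/2$.

Taylor's theorem and rotational invariance give
$$P_0(N)=b_0-b_1\frac{\operatorname{tr}H}{\sqrt\ell}+O\Big(\frac{(\operatorname{tr}H)^2+|H|^2}\ell\Big),\tag{13}$$
where $b_0$ depends only on $\ell$ and
$$b_1=\mathbb E\big[\Phi'\big(2-(|g|^2-\ell)/\sqrt\ell\big)\,|g|^2/\ell\big]\ge c.$$
We also have $\operatorname{tr}M=\operatorname{tr}N=\ell$ and
$$H=(M-N)N^{-1}(M-N)+(M-N)+(M-I).$$
For $N=M$, this gives $\operatorname{tr}H=0$ and $|H|\le10\rho$. For $|N-M|=\rho$, it gives $\rho^2/2\le\operatorname{tr}H\le2\rho^2$ and $|H|\lesssim\rho$. For large $\ell$ and small $c_2$, (13) therefore implies
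$$P_0(N)\le P_0(M)-c\rho^2/\sqrt\ell\tag{14}$$
whenever $|N-M|=\rho$. Log-concavity along segments from $M$ extends (14) to all $|N-M|\ge\rho$.

For $\sigma>0$, the AUF probability is the average of $P_0(N(z'))$ over $z'\sim\mathcal N(z,\sigma^2I)$. Since $P_0$ is continuous at $M$, a sufficiently small $\sigma$ preserves $P^\star\ge1/2$. It also preserves half the gap in (14) for all $z$ with $|N(z)-M|\ge2\rho$.

The balls of radius $2\rho$ around the candidates $M$ are disjoint, and
$$n\,\mathrm{KL}\big(\mathcal N(0,M^2)\,\|\,\mathcal N(0,I)\big)\lesssim n\theta^2\ell^2\le c_2\ell^2.$$
By Fano's inequality, every rule misses the correct ball with probability at least $1/4$ for some $M$. Its regret is then of order at least
$$\rho^2/\sqrt\ell\asymp\min\{1,\ell^{3/2}/n\}\asymp\min\{1,k^{3/4}/n\}.$$

**Part 2.** Choose a design with $\sum_iz_i=0$ and $\sum_iz_iz_i^\top=\lambda I$, where $\lambda=k/(h-1/n)\le2k/h$. Its largest leverage on the cube is $1/n+k/\lambda=h$.

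Let $\theta=\sqrt{h/k}/20$. For $s\in\{-1,1\}^k$, take
$$\mathbf Y\sim\mathcal N\big(\kappa_0+\theta(k+\langle s,z\rangle),\,1\big).$$
On the cube, the mean lies in $[\kappa_0,1]$ and is smallest at $z^\star=-s$. Thus $P^\star=F(\kappa_0)>1/2$ and $\kappa=|F'(\kappa_0)|\le\kappa_0$.

Two sign vectors that differ in one coordinate give data laws with KL divergence $2\theta^2\lambda\le0.01$, and hence total variation distance below $0.1$. For uniform $s$, the expected number of indices $j$ with $s_j\hat z_j\ge0$ is therefore at least $0.45k$. For some $s$, this number is at least $k/5$ with probability at least $1/4$.

On that event, the outcome mean is at least $\kappa_0+t$, where $t=\theta k/5=\sqrt{kh}/100$. The regret is at least
$$F(\kappa_0)-F(\kappa_0+t)\ge0.1\,(\kappa_0t+t^2/2)\ge c\,(\kappa_0\sqrt{kh}+kh).\qquad\square$$
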